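# Equilibrium problems for nonsymmetric elliptic operators in Hadamard spaces: resolvents, harmonic maps and homogenization

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We prove a Lax–Milgram theorem for maps from a bounded open subset of $\mathbb R^n$ into an arbitrary Hadamard space. The operator is $\operatorname{div}(A\nabla\,\cdot\,)$, where $A$ is bounded, measurable and uniformly elliptic, but need not be symmetric. Every boundary map of finite energy has a unique locally bounded $A$-harmonic extension, which is locally Hölder continuous with an exponent independent of the target. For bounded boundary maps, this extension solves a monotone equilibrium problem. Its resolvent, defined by tangent space products, exists at every bounded map, and its proximal algorithm converges strongly when the step sizes have infinite sum. Finally, $H$-convergence of the coefficients, a property of scalar equations, implies convergence of the harmonic maps and their energy densities in every Hadamard space.

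*2020 Mathematics Subject Classification.* 47H05, 58E20, 35B27, 53C23.

*Key words and phrases.* Equilibrium problems, Proximal algorithms, Tangent spaces, Hadamard space, Harmonic maps, $H$-convergence.

## 1. Introduction

Given a set $K$ and a bifunction $F:K\times K\to\mathbb R$, the *equilibrium problem* of Blum and Oettli [3] asks for
$$u\in K\quad\text{such that}\quad F(u,v)\ge0\ \text{ for all } v\in K. \tag{1.1}$$
We write $E(K,F)$ for its solution set. The bifunction is *monotone* if $F(u,v)+F(v,u)\le0$ for all $u,v$.

In Hadamard spaces, the proximal algorithm was introduced for convex minimization by Bačák [1] and extended to (1.1) in [16, 19]. Building on [6], Inuwa, Chaipunya, Kumam and Salisu [12] used the tangent space product $G$ to define the resolvent
$$J_{\lambda F}(w)=\{u\in K:\ \lambda F(u,v)\ge G_u[w,v]\ \text{ for all } v\in K\}. \tag{1.2}$$
Their convergence theory does not need $F(u,\cdot)$ to be convex. Instead, it assumes that (1.2) is nonempty for every $w\in K$, and they verify this for minimization problems. The assumption is serious. The existence results of [16, 19] require convexity, and maximal monotonicity does not guarantee the existence of resolvents in Hadamard spaces [5]. One would like to know whether the theory reaches any substantial problem that is not variational.

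In Hilbert spaces, the classical such problem is that of Lax and Milgram:
$$F(u,v)=\int_\Omega A\nabla u\cdot\nabla(v-u),\qquad A \text{ elliptic and not symmetric.} \tag{1.3}$$
For symmetric $A$, its analogue for maps into a Hadamard space is the minimization of energy. This was solved by Gromov and Schoen [10], Korevaar and Schoen [17] and Jost [13]. Measurable symmetric coefficients are treated in [8, 14, 20], and the heat flow in [21]. Non-variational systems were studied by Jost and Yau [15] and by Chen, Jost and Qiu [7], with smooth coefficients and smooth targets. Sturm [25] allows singular targets and nonsymmetric Markov semigroups, under a Wasserstein contraction estimate. That estimate leads to Lipschitz regularity and is unavailable for measurable coefficients, where the skew part of $A$ acts as a drift that is only a distribution.

The purpose of this work is to solve the analogue of (1.3) for every Hadamard space $X$ and every bounded, measurable, uniformly elliptic $A$. We call a locally bounded Sobolev map $u:\Omega\to X$ *$A$-harmonic* if
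$$\operatorname{div}\big(A\nabla\tfrac12d^2(u,p)\big)\ge e_A(u)\qquad\text{for every } p\in X, \tag{1.4}$$
where $e_A(u)$ is the energy density. We prove the following.

- For bounded boundary data, (1.3) extends to a monotone bifunction whose resolvent (1.2) exists at every bounded map. Its proximal algorithm converges strongly to the $A$-harmonic map if the step sizes have infinite sum (Theorem 3.1).
- For all boundary data of finite energy, the Dirichlet problem for (1.4) has a unique solution. It obeys the energy estimate of the linear theory, with the same constant, and a De Giorgi–Nash estimate (Theorem 3.2).
- If $A_k$ $H$-converges to $A$, then the $A_k$-harmonic maps with given boundary values converge to the $A$-harmonic map. Thus one homogenized matrix serves all Hadamard targets (Theorem 3.3).

To our knowledge, these results are new already when $X$ is a tree. No local compactness or extension of geodesics is assumed.

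Several ideas are borrowed. For energy minimizers, (1.4) goes back to [10], and Sturm [24] characterized martingales by a similar inequality. We obtain uniqueness from (1.4) by Kruzhkov's doubling of variables [18]. We pass to limits with the oscillating test functions of Murat and Tartar [23], and with ultralimits of Sobolev maps in the spirit of [11]. The main obstacle is that energy is not lower semicontinuous under nonsymmetric $H$-convergence (Example 3.1). We recover semicontinuity along solutions by constructing $1$-Lipschitz maps $X\to\mathbb R^n$ out of squared distances, to which (1.4) applies.

Section 2 collects the tools, and Section 3 contains the results and their proofs.

## 2. Preliminaries

Let $(X,d)$ be a Hadamard space [2, 4], and put $\rho=\frac12d^2$. Any four points satisfy
$$\rho(a,e)+\rho(b,c)-\rho(a,c)-\rho(b,e)\le d(a,b)\,d(c,e). \tag{2.5}$$
In particular, $\rho(\cdot,c)-\rho(\cdot,e)$ is $d(c,e)$-Lipschitz. Interchanging $b$ and $c$ in (2.5) and rearranging gives
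$$\rho(a,e)+\rho(b,c)-\rho(a,c)-\rho(b,e)\le\rho(a,b)+\rho(c,e)-\tfrac12\big(d(a,c)-d(b,e)\big)^2. \tag{2.6}$$

We abbreviate the tangent space product of [6, 12] to $G_z[x,y]=d(z,x)\,d(z,y)\cos\angle_z(x,y)$. By the first variation formula and convexity,
$$\frac{\rho(z,x)-\rho((1-s)z\oplus sy,\,x)}{s}\ \uparrow\ G_z[x,y]\qquad\text{as } s\downarrow0. \tag{2.7}$$
Angle comparison, together with (2.5), (2.7) and the symmetry of $G$, yields
$$G_z[x,y]\ge\rho(z,x)+\rho(z,y)-\rho(x,y),\qquad |G_z[x,y]-G_z[x,y']|\le d(z,x)\,d(y,y'). \tag{2.8}$$

**Sobolev maps.** Let $\Omega\subset\mathbb R^n$, $n\ge2$, be bounded and open. Maps are measurable and essentially separably valued, and $\|\cdot\|$ is the $L^2$ norm. The space $L^2(\Omega,X)$ is a Hadamard space with pointwise geodesics. By (2.7), its tangent space product is $\int_\Omega G_u[w,v]$.

A map $u\in L^2(\Omega,X)$ belongs to $W^{1,2}(\Omega,X)$ if the integral of $d^2(u(x+\xi),u(x))$ over $\{\operatorname{dist}(x,\partial\Omega)>|\xi|\}$ is at most $C|\xi|^2$ for all $\xi$. By [17, Sections 1.8, 1.9 and 2.3], there is then an integrable field $\pi_u$ of positive semidefinite symmetric matrices such that, with $|\xi|_u^2=\xi\cdot\pi_u\xi$,
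$$t^{-1}d(u(\cdot+t\xi),u)\to|\xi|_u\quad\text{in } L^2_{\rm loc}\text{ as } t\downarrow0, \tag{2.9}$$
$$d(u(x+\xi),u(x))\le\int_0^1|\xi|_u(x+s\xi)\,ds\quad\text{for a.e. } x \text{ with } [x,x+\xi]\subset\Omega. \tag{2.10}$$

Put $g_u=(\operatorname{tr}\pi_u)^{1/2}$. If $\Psi:X\to\mathbb R^m$ is $1$-Lipschitz, then $D(\Psi\circ u)^TD(\Psi\circ u)\le\pi_u$. Also, $d(u,v)\in H^1(\Omega)$ with $|\nabla d(u,v)|\le g_u+g_v$. For a ball or cube $Q\subset\Omega$, (2.10) gives a point $q\in X$ with
$$\int_Qd^2(u,q)\le C_n(\operatorname{diam}Q)^2\int_Qg_u^2. \tag{2.11}$$

For bounded $\varphi\in W^{1,2}(\Omega,X)$, let
$$K_\varphi=\{u\in W^{1,2}(\Omega,X):\ u\text{ is bounded and } d(u,\varphi)\in H^1_0(\Omega)\}.$$
This set is convex in $L^2(\Omega,X)$, although generally not closed. If $u,v\in K_\varphi$, then $d(u,v)\in H_0^1(\Omega)$.

**Coefficients.** Fix $0<\alpha\le\beta$. All coefficient fields are measurable and satisfy $A\xi\cdot\xi\ge\alpha|\xi|^2$ and $|A\xi|\le\beta|\xi|$. With $S=\frac12(A+A^T)$, set
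$$e_A(u)=\operatorname{tr}(S\pi_u),\qquad \mathcal E_A(u)=\int_\Omega e_A(u),\qquad \sigma=\operatorname*{ess\,sup}_\Omega|S^{-1/2}AS^{-1/2}|\le\beta/\alpha,$$
where $|\cdot|$ is the operator norm.

The energy is convex along geodesics because $d$ is. For continuous $S$, it is also lower semicontinuous in $L^2$. Indeed, if $u_k\to u$ with bounded energies, then (2.9) and (2.10) show that any weak\* limit of $\pi_{u_k}dx$ dominates $\pi_u\,dx$.

We use the scalar local boundedness, weak Harnack and Hölder estimates [9, Theorems 8.17, 8.18 and 8.24], none of which requires symmetry.

The sequence $A_k$ *$H$-converges* to $A$ if, for each $z\in H_0^1(\Omega)$, the solutions $z_k\in H_0^1(\Omega)$ of $\operatorname{div}(A_k\nabla z_k)=\operatorname{div}(A\nabla z)$ satisfy $z_k\rightharpoonup z$ in $H^1_0$ and $A_k\nabla z_k\rightharpoonup A\nabla z$ in $L^2$. This convergence is implied by convergence a.e., and it is preserved by transposition and by restriction to open subsets. Every sequence has an $H$-convergent subsequence, after $\beta$ is enlarged [23, 26].

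**Ultralimits.** Fix a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$. The ultrapower $Y$ of $X$, whose points are represented by bounded sequences, is a Hadamard space containing $X$. Its geodesics are limits of geodesics of $X$ [4].

A uniformly bounded sequence $u_k:\Omega\to X$ *$\mathcal U$-converges* to $\bar u:\Omega\to Y$ if, for every $\delta>0$, there are a finite measurable partition $(E_i)$ of $\Omega$ and bounded sequences $p^i=(p^i_k)_k$ such that the simple maps $s_k=p_k^i$ and $s=p^i$ on $E_i$ satisfy
$$\sup_k\|d(u_k,s_k)\|\le\delta,\qquad\|d(\bar u,s)\|\le\delta.$$

Approximation by these simple maps shows three things. A constant sequence $\mathcal U$-converges to itself. Geodesic combinations pass to the limit. Distances such as $d(u_k,v_k)$, $d(u_k(\cdot+\xi),u_k)$ and $d(u_k(x),u_k(y))$ converge in $L^2$ along $\mathcal U$.

**Lemma 2.1.** *A uniformly bounded sequence with bounded energies $\mathcal U$-converges to a bounded map $\bar u\in W^{1,2}(\Omega,Y)$.*

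*Proof.* Cover all but a small part of $\Omega$ by finitely many disjoint small cubes. By (2.11), for each $m$ there are uniformly bounded simple maps $s_k^m$, on a partition independent of $k$, with $\|d(u_k,s_k^m)\|\le2^{-m}$. Their limits $s^m:\Omega\to Y$ satisfy $\|d(s^m,s^l)\|\le2^{-m}+2^{-l}$, so they converge to a map $\bar u$. The bound on difference quotients passes to $\bar u$. $\square$

## 3. Main results

**Definition 3.1.** Let $\mu\ge0$ and let $w:\Omega\to X$ be bounded. A locally bounded map $u\in W^{1,2}(\Omega,X)$ *solves* $P(A,\mu,w)$ if
$$-\int_\Omega A\nabla\rho(u,p)\cdot\nabla\eta\ \ge\ \int_\Omega\eta\,\big(e_A(u)+\mu\,G_u[w,p]\big) \tag{3.12}$$
for all $p\in X$ and all $0\le\eta\in C_c^\infty(\Omega)$. If $\mu=0$, we call $u$ *$A$-harmonic*.

For $X=\mathbb R^m$, a locally bounded weak solution of $-\operatorname{div}(A\nabla u)=\mu(w-u)$ satisfies (3.12) with equality.

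We first construct a substitute for $\nabla u\otimes\nabla v$. Let $u,v\in W^{1,2}(\Omega,X)$ be bounded, and put
$$R(x,y)=\rho(u(x),v(y)),\qquad D(x,y)=d(u(x),v(y)),\qquad M_{ij}=-\partial_{x_i}\partial_{y_j}R.$$
Apply (2.5) and (2.6) to second differences of $R$, and use (2.9). This shows that $M\in L^2(\Omega\times\Omega)$ and
$$\begin{aligned}|\xi\cdot M\zeta|&\le|\xi|_u(x)\,|\zeta|_v(y),\\ 2\,\xi\cdot M\xi&\le|\xi|^2_u(x)+|\xi|_v^2(y)-\big(\xi\cdot(\nabla_x+\nabla_y)D\big)^2.\end{aligned} \tag{3.13}$$

Let $\kappa$ be a smooth, even, compactly supported probability density, and let $\kappa_\varepsilon=\varepsilon^{-n}\kappa(\cdot/\varepsilon)$. Put
$$M_\varepsilon^{u,v}(x)=\int\kappa_\varepsilon(x-y)M(x,y)\,dy.$$
These fields are dominated by $g_u\,(\kappa_\varepsilon*g_v)$, so they are locally equi-integrable. Define $M^{u,v}$ as the weak $L^1_{\rm loc}$ limit of $M^{u,v}_{1/k}$ along $\mathcal U$.

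By (2.5), $|\nabla\rho(u,p)-\nabla\rho(u,q)|\le g_u\,d(p,q)$. Extending from a countable dense set of points $p$, we may therefore assume that $p\mapsto\nabla\rho(u,p)(x)$ is $g_u(x)$-Lipschitz on a separable set containing the ranges of $u$ and $v$, for a.e. $x$. Let $\theta^{u,v}(x)$ be its value at $p=v(x)$. Then
$$|\theta^{u,v}|\le g_u\,d(u,v),\qquad \int\kappa_\varepsilon(x-y)\nabla_xR(x,y)\,dy\to\theta^{u,v}(x)\ \text{ in } L^1_{\rm loc}.$$

**Lemma 3.1.** *With $f=d(u,v)$, the following hold a.e.*

1. $\theta^{u,v}+\theta^{v,u}=f\nabla f$ *and* $M^{v,u}=(M^{u,v})^T$.
2. $|\operatorname{tr}(AM^{u,v})|\le\sigma\,e_A(u)^{1/2}e_A(v)^{1/2}$.
3. $2\operatorname{tr}(SM^{u,v})\le e_A(u)+e_A(v)-A\nabla f\cdot\nabla f$.
4. $M_\varepsilon^{u,u}\rightharpoonup\pi_u$ *in $L^1_{\rm loc}$ as $\varepsilon\to0$, for any choice of $\kappa$.*
5. $M^{u,v}=\pi_u$ *on* $\{u=v\}$.

*Proof.* (1) The function $\int\kappa_\varepsilon(x-y)R(x,y)\,dy$ tends to $\frac12f^2$. Its gradient is $\int\kappa_\varepsilon(x-y)(\nabla_x+\nabla_y)R\,dy$, which tends to $\theta^{u,v}+\theta^{v,u}$. For the second identity, interchange $x$ and $y$ and observe that $\iint(\eta(x)-\eta(y))\kappa_\varepsilon(x-y)M\to0$ for $\eta\in C_c^\infty(\Omega)$.

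(2) By (3.13), $|\xi\cdot M^{u,v}\zeta|\le|\xi|_u|\zeta|_v$. Take a singular value decomposition $S^{-1/2}AS^{-1/2}=\sum\sigma_ia_ib_i^T$. Then
$$|\operatorname{tr}(AM^{u,v})|\le\sigma\sum_i|S^{1/2}b_i|_u\,|S^{1/2}a_i|_v,$$
and the Cauchy–Schwarz inequality applies.

(3) Put $D_\varepsilon(x)=\int\kappa_\varepsilon(x-y)D(x,y)\,dy$. By (3.13) and Jensen's inequality,
$$2\xi\cdot M^{u,v}_\varepsilon\xi\le|\xi|_u^2+\kappa_\varepsilon*|\xi|_v^2-(\xi\cdot\nabla D_\varepsilon)^2.$$
Since $D_\varepsilon\rightharpoonup f$ in $H^1_{\rm loc}$, we get $2\xi\cdot M^{u,v}\xi\le|\xi|_u^2+|\xi|_v^2-(\xi\cdot\nabla f)^2$ a.e., simultaneously for all $\xi$. Sum over the columns of $S^{1/2}$.

(4) For $\eta\in C_c^\infty(\Omega)$, integration by parts gives
$$\int\eta\,(M_\varepsilon^{u,u})_{ij}=\iint R(x,y)\big[\eta(x)\,\partial_{ij}\kappa_\varepsilon(x-y)+\partial_i\eta(x)\,\partial_j\kappa_\varepsilon(x-y)\big].$$
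By (2.9) and (2.10), the second term is $O(\varepsilon)$, and the first tends to
$$\int\eta(x)\int\tfrac12\big(z\cdot\pi_u(x)z\big)\,\partial_{ij}\kappa(z)\,dz\,dx=\int\eta\,(\pi_u)_{ij}.$$
Equi-integrability turns this into weak convergence.

(5) Integration by parts in $y$ gives
$$|M_\varepsilon^{u,v}-M_\varepsilon^{u,u}|(x)\le g_u(x)\int|\nabla\kappa_\varepsilon(x-y)|\,f(y)\,dy.$$
On $\{f=0\}$, we may replace $f(y)$ by $|f(y)-f(x)|$. There the right side tends in $L^1_{\rm loc}$ to $g_u\int|\nabla\kappa(z)|\,|z\cdot\nabla f|\,dz$, which vanishes a.e. Now use (4). $\square$

The next lemma replaces the constant $p$ in (3.12) by a map.

**Lemma 3.2.** *Let $u,v\in W^{1,2}(\Omega,X)$ be bounded, and let $m$ be a nonnegative Radon measure on $\Omega$. Suppose that (3.12) holds with $\int\eta\,dm$ in place of $\int\eta\,e_A(u)$. Then, for $0\le\eta\in C_c^\infty(\Omega)$,*
$$-\int A\theta^{u,v}\cdot\nabla\eta+\int\eta\operatorname{tr}(AM^{u,v})\ \ge\ \int\eta\,dm+\mu\int\eta\,G_u[w,v]. \tag{3.14}$$

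*Proof.* Use $p=v(y)$ and the test function $\eta(x)\kappa_\varepsilon(x-y)$, and integrate in $y$. Where the derivative falls on $\kappa_\varepsilon$, write $\nabla_x=-\nabla_y$ and integrate by parts in $y$. This does not differentiate $A(x)$. The left side becomes
$$-\iint\kappa_\varepsilon(x-y)\,A(x)\nabla_xR\cdot\nabla\eta(x)+\int\eta\operatorname{tr}(AM_\varepsilon^{u,v}).$$
Let $\varepsilon=1/k$ tend to zero along $\mathcal U$, using (2.8) on the right side. $\square$

When $m=e_A(u)\,dx$, (3.14) extends by approximation to all $0\le\eta\in H_0^1\cap L^\infty$.

We now define the bifunction that extends (1.3):
$$F_A(u,v)=\int_\Omega\big(\operatorname{tr}(AM^{u,v})-e_A(u)\big),\qquad u,v\in K_\varphi. \tag{3.15}$$

**Proposition 3.1.** *Let $u$ solve $P(A,\mu,w)$.*

1. *If $v$ solves $P(A,\mu,w')$, then $f=d(u,v)$ satisfies, weakly,*
$$-\operatorname{div}(A\nabla f)+\mu f\le\mu\,d(w,w'). \tag{3.16}$$
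*In particular, $P(A,\mu,w)$ has at most one solution in $K_\varphi$.*
2. *If $u\in K_\varphi$, then $u$ takes values in every closed ball that contains the ranges of $\varphi$ and $w$. Moreover,*
$$F_A(u,v)\ge\mu\int G_u[w,v]\quad\text{for all } v\in K_\varphi, \tag{3.17}$$
$$\mathcal E_A(u)\le\sigma^2\mathcal E_A(\varphi)+\mu\,\|d(w,\varphi)\|^2. \tag{3.18}$$

*Proof.* (1) The inequality is local, so assume that $u$ and $v$ are bounded. By (2.8) and (2.5),
$$G_u[w,v]+G_v[w',u]\ge f^2-f\,d(w,w').$$
Add (3.14) for $(u,v)$ and for $(v,u)$. Lemma 3.1(1) and (3) give
$$-\int fA\nabla f\cdot\nabla\eta\ge\int\eta\,\big(A\nabla f\cdot\nabla f+\mu f^2-\mu f\,d(w,w')\big).$$
Take $\eta=\zeta/(f+\delta)$ with $0\le\zeta\in C_c^\infty(\Omega)$. Since $f/(f+\delta)^2\le1/(f+\delta)$, we obtain
$$-\int\frac f{f+\delta}\,A\nabla f\cdot\nabla\zeta\ge\mu\int\zeta\Big(\frac{f^2}{f+\delta}-d(w,w')\Big).$$
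Letting $\delta\to0$ proves (3.16). If $w=w'$ and $f\in H_0^1$, testing with $f$ gives $f=0$.

(2) A constant $p$ solves $P(A,\mu,p)$. If the ball has centre $p$ and radius $r$, test (3.16) for $d(u,p)$ with $(d(u,p)-r)_+\in H^1_0$. This function must vanish.

For (3.17), put $f=d(u,v)\in H^1_0$ and take $\eta=\min(f/\delta,1)$ in (3.14). The first term is bounded by $\beta\int_{\{0<f<\delta\}}g_u|\nabla f|$, which tends to zero with $\delta$. We obtain (3.17) with the integrals restricted to $\{f>0\}$. On $\{f=0\}$, both integrands vanish by Lemma 3.1(5).

Finally, take $v=\varphi$. Lemma 3.1(2) and (2.8) give
$$\mathcal E_A(u)\le\sigma\,\mathcal E_A(u)^{1/2}\mathcal E_A(\varphi)^{1/2}+\mu\int\rho(w,\varphi),$$
and Young's inequality yields (3.18). $\square$

We turn to stability. Suppose that $A_k$ $H$-converges to $A$. Call a bounded sequence $(f_k)$ in $H^1(\Omega)$ *almost subharmonic* if there are $C$ and $\varepsilon_k\to0$ such that
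$$\int A_k\nabla f_k\cdot\nabla\eta\le C\int\eta+\varepsilon_k\|\nabla\eta\|\qquad\text{for all } 0\le\eta\in H_0^1(\Omega).$$
The following scalar lemma is a variant of arguments in [22, 23]. Its limits are taken along $\mathcal U$.

**Lemma 3.3.** *Let $(f_k)$ be the difference of two almost subharmonic sequences, with weak limit $f$. Then $A_k\nabla f_k\rightharpoonup A\nabla f$, and for $0\le\eta\in C_c^\infty(\Omega)$,*
$$\lim\int\eta\,A_k\nabla f_k\cdot\nabla f_k\ge\int\eta\,A\nabla f\cdot\nabla f.$$

*Proof.* Let $(\psi_k)$ be bounded in $H^1$ and satisfy $|\psi_k|\le\delta_k\chi$, where $\chi\in C_c^\infty(\Omega)$ and $\delta_k\to0$. Testing each of the two sequences with $\delta_k\chi\pm\psi_k$ shows that $\int A_k\nabla f_k\cdot\nabla\psi_k\to0$.

Let $\tau$ be the weak limit of $A_k\nabla f_k$, and let $z\in C_c^\infty(\Omega)$. Let $z_k$ be the functions associated with $z$ in the definition of $H$-convergence, either for $A_k$ or for $A_k^T$. By the Hölder estimate, $z_k\to z$ locally uniformly. Taking $\psi_k=\eta(z_k-z)$, we find in both cases that
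$$\int\eta\,A_k\nabla f_k\cdot\nabla z_k\to\int\eta\,\tau\cdot\nabla z. \tag{3.19}$$

With $A_k^T$, the div–curl lemma shows that the same integrals tend to $\int\eta\,\nabla f\cdot A^T\nabla z$. As $z$ and $\eta$ are arbitrary, $\tau=A\nabla f$.

With $A_k$, expand $\int\eta\,A_k\nabla(f_k-z_k)\cdot\nabla(f_k-z_k)\ge0$. Apply (3.19) to one cross term, and the div–curl lemma to the two terms containing $A_k\nabla z_k$. This gives
$$\lim\int\eta\,A_k\nabla f_k\cdot\nabla f_k\ge\int\eta\,\big(A\nabla f\cdot\nabla z+A\nabla z\cdot\nabla f-A\nabla z\cdot\nabla z\big).$$
Let $z\to f$ in $H^1$ near the support of $\eta$. $\square$

The next proposition is the core of the paper.

**Proposition 3.2.** *Let $A_k$ $H$-converge to $A$, let $0\le\mu_k\to\mu$, and let $w$ be bounded. Let $u_k$ be uniformly bounded maps with bounded energies. Suppose that, for all $p\in X$ and $0\le\eta\in C_c^\infty(\Omega)$,*
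$$-\int A_k\nabla\rho(u_k,p)\cdot\nabla\eta\ge\int\eta\,\big(e_{A_k}(u_k)+\mu_kG_{u_k}[w,p]\big)-\varepsilon_k(p)\|\nabla\eta\|, \tag{3.20}$$
*where $\varepsilon_k\to0$ uniformly on bounded sets.*

1. *If $u_k\to u$ in $L^2(\Omega,X)$, then $u$ solves $P(A,\mu,w)$, and $e_{A_k}(u_k)\to e_A(u)$ in distributions.*
2. *If all $u_k$ belong to one set $K_\varphi$, then $(u_k)$ converges in $L^2(\Omega,X)$ to an element of $K_\varphi$.*

*Proof.* Let $\bar u:\Omega\to Y$ be given by Lemma 2.1, and let $m$ be the weak\* limit of $e_{A_k}(u_k)\,dx$. In Steps 1–3, limits in $k$ are taken along $\mathcal U$.

*Step 1: the limit inequality.* Let $p=(p_k)\in Y$. By (3.20), the sequence $\rho(u_k,p_k)$ is almost subharmonic, so Lemma 3.3 identifies the limit of the left side of (3.20). On the right, bound $G$ from below by the quotient in (2.7), pass to the limit, and then let $s\downarrow0$. We obtain
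$$-\int A\nabla\rho(\bar u,p)\cdot\nabla\eta\ge\int\eta\,dm+\mu\int\eta\,G_{\bar u}[w,p]. \tag{3.21}$$

*Step 2: maps into Euclidean space.* Fix a probability density $\chi\in C_c^\infty(\Omega)$, and define
$$\Psi_k:X\to\mathbb R^n,\qquad\Psi_k(z)=\int\rho(z,u_k(y))\,\nabla\chi(y)\,dy,\qquad P=\int\chi\,\pi_{\bar u}.$$
Let $L_k(\zeta)$ be the Lipschitz constant of $\zeta\cdot\Psi_k$. We claim that $\lim L_k(\zeta)\le(\zeta\cdot P\zeta)^{1/2}$.

For $|\zeta|=1$ and small $h>0$, the functions $\partial_\zeta\chi$ and $(\chi-\chi(\cdot-h\zeta))/h$ differ by a function with zero integral and $L^1$ norm $O(h)$. Since $\rho(z,\cdot)-\rho(z',\cdot)$ is $d(z,z')$-Lipschitz and the $u_k$ are uniformly bounded,
$$L_k(\zeta)\le\frac1h\int\chi(y)\,d(u_k(y+h\zeta),u_k(y))\,dy+Ch,$$
with $C$ independent of $k$. Pass to the limit in $k$, and then let $h\to0$. By (2.9), $\lim L_k(\zeta)\le\int\chi\,|\zeta|_{\bar u}$, and the claim follows from Jensen's inequality.

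The $L_k$ are uniformly bounded seminorms, so they converge uniformly on the unit sphere. Hence, for $\delta>0$ and $P_\delta=P+\delta I$, the map $P_\delta^{-1/2}\Psi_k$ is $1$-Lipschitz for $\mathcal U$-almost all $k$.

*Step 3: $m\ge e_A(\bar u)\,dx$.* For these $k$, the components $f_k^j$ of $P_\delta^{-1/2}\Psi_k\circ u_k$ satisfy
$$\sum_jA_k\nabla f_k^j\cdot\nabla f_k^j\le e_{A_k}(u_k).$$
Each has the form $f_k^j=\int\rho(u_k,u_k(y))\,c_j(y)\,dy$, with $c_j$ independent of $k$. Splitting $c_j$ into positive and negative parts and using (3.20), we see that Lemma 3.3 applies.

Let $M(x,y)$ be the mixed derivative associated with $(\bar u,\bar u)$, and put $N(x)=\int\chi(y)M(x,y)\,dy$. The gradients of the limits $f^j$ are the columns of $NP_\delta^{-1/2}$. Therefore
$$m\ge\operatorname{tr}(SNP_\delta^{-1}N^T)\,dx\ge\operatorname{tr}\big(S(2N-P_\delta)\big)\,dx,$$
where the last step uses $(N-P_\delta)P_\delta^{-1}(N-P_\delta)^T\ge0$. Let $\delta\to0$.

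Now fix $0\le\eta\in C_c^\infty(\Omega)$ and a small $\varepsilon>0$. Choose $\chi=\kappa_\varepsilon(y_0-\cdot)$, test the inequality with $\eta(x)\kappa_\varepsilon(x-y_0)$, and integrate in $y_0$. This gives
$$\int\eta\,dm\ge\int\eta\operatorname{tr}\big(S(2\widetilde M_\varepsilon-\tilde\kappa_\varepsilon*\pi_{\bar u})\big),$$
where $\tilde\kappa=\kappa*\kappa$ and $\widetilde M_\varepsilon$ is $M_\varepsilon^{\bar u,\bar u}$ formed with $\tilde\kappa$. By Lemma 3.1(4), the right side tends to $\int\eta\,e_A(\bar u)$.

Together with (3.21), this shows that $\bar u$ solves $P(A,\mu,w)$ as a map into $Y$. Lemma 3.2, applied to (3.21) with $v=\bar u$, gives the reverse inequality $m\le e_A(\bar u)\,dx$.

*Step 4: conclusion.* In case (1), we have $\bar u=u$. The preceding steps apply to every subsequence, so the energy densities converge in the ordinary sense.

In case (2), the functions $d(u_k,\varphi)$ are bounded in $H_0^1$, so $d(\bar u,\varphi)\in H^1_0$. If $(u_k)$ were not Cauchy, two subsequences would stay at distance at least some $\delta>0$ from each other, term by term. Their $\mathcal U$-limits would be distinct bounded solutions in $Y$ with the same boundary map. This contradicts Proposition 3.1(1), applied in $Y$. $\square$

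**Proposition 3.3.** *For bounded $\varphi\in W^{1,2}(\Omega,X)$, bounded $w$ and $\mu\ge0$, the problem $P(A,\mu,w)$ has a solution in $K_\varphi$.*

*Proof.* First suppose that $S$ is continuous and that $B=A-S$ is smooth with compact support in $\Omega$. The field $b_j=\sum_i\partial_iB_{ij}$ is divergence free, and $\operatorname{div}(B\nabla f)=b\cdot\nabla f$. Its flow $\Phi_t$ preserves $\Omega$ and Lebesgue measure.

Let $\mathcal B$ be a closed ball containing the ranges of $\varphi$ and $w$. For $0<t\le1$, put $\mu_t=\mu+t$ and
$$I_t(z)=\tfrac12\mathcal E_A(z)+\mu_t\int\rho(z,w)\quad\text{for } z\in K_\varphi,\qquad I_t(z)=+\infty\quad\text{otherwise}.$$
On $L^2(\Omega,\mathcal B)$, this functional is lower semicontinuous and $\mu_t$-strongly convex. By strong convexity and (2.5), the map
$$v\mapsto\operatorname*{argmin}_{z\in L^2(\Omega,\mathcal B)}\Big(I_t(z)+\frac1t\int\rho(z,v\circ\Phi_t)\Big)$$
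is a contraction with constant $(1+t\mu_t)^{-1}$. Let $u=u_t$ be its fixed point. Projection onto $\mathcal B$ increases none of the terms, so $u$ is minimal against all competitors in $K_\varphi$.

Comparison with $\varphi$, using strong convexity and the invariance of measure, gives
$$I_t(u)-I_t(\varphi)\le\frac1t\int\big(\rho(\varphi\circ\Phi_{-t},u)-\rho(\varphi,u)\big)\le(\operatorname{diam}\mathcal B)\int|b|\,g_\varphi.$$
The energies of the $u_t$ are thus bounded.

Next, fix $p\in X$ and $0\le\eta\in C_c^\infty(\Omega)$. For small $s>0$, compare $u$ with $z_s=(1-s\eta)u\oplus s\eta\,p$. Write $a=1-s\eta$ and $r=d(u,p)$, and use primes for values at a second point. Triangle comparison gives
$$d^2(z_s,z_s')\le aa'\,d^2(u,u')+(ar-a'r')^2-aa'(r-r')^2.$$
Hence $\pi_{z_s}\le a^2\pi_u+\nabla(ar)\otimes\nabla(ar)-a^2\nabla r\otimes\nabla r$. With $f=\rho(u,p)$, it follows that
$$\tfrac12\mathcal E_A(z_s)\le\tfrac12\mathcal E_A(u)-s\int\big(\eta\,e_A(u)+S\nabla f\cdot\nabla\eta\big)+O(s^2).$$
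Differentiate the other terms by (2.7), and note that $-G_u[u\circ\Phi_t,p]\le f\circ\Phi_t-f$ by (2.8). Minimality yields
$$-\int S\nabla f\cdot\nabla\eta+\frac1t\int\eta\,(f\circ\Phi_t-f)\ge\int\eta\,\big(e_A(u)+\mu_tG_u[w,p]\big).$$

The second integral, with its factor $1/t$, equals $\frac1t\int_0^t\int(\eta\circ\Phi_{-\tau})\,b\cdot\nabla f\,dx\,d\tau$. It differs from $\int\eta\,b\cdot\nabla f=-\int B\nabla f\cdot\nabla\eta$ by at most $t\|b\|_\infty^2\|\nabla f\|\,\|\nabla\eta\|$. So (3.20) holds for $t=1/k$ and $A_k=A$, and Proposition 3.2 provides a solution.

For general $A$, extend it by $\alpha I$, mollify, and cut off the skew part near $\partial\Omega$. This produces coefficients $A_k\to A$ a.e. of the type just treated, with the same bounds $\alpha,\beta$. By Proposition 3.1(2), their solutions are uniformly bounded and have bounded energies. Apply Proposition 3.2 again. $\square$

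We can now verify the resolvent hypothesis of [12] for $F_A$.

**Theorem 3.1.** *Let $X$ be a Hadamard space and let $\varphi\in W^{1,2}(\Omega,X)$ be bounded. Let $c>0$ satisfy $c\|f\|^2\le\alpha\|\nabla f\|^2$ on $H_0^1(\Omega)$. Then the bifunction $F_A$ on $K_\varphi\subset L^2(\Omega,X)$ has the following properties.*

1. $F_A(u,u)=0$ *and* $F_A(u,v)+F_A(v,u)\le-c\,\|d(u,v)\|^2$.
2. *For $\lambda>0$ and bounded $w$, the set $J_{\lambda F_A}(w)$ consists of exactly one map, the solution of $P(A,1/\lambda,w)$ in $K_\varphi$.*
3. *$E(K_\varphi,F_A)$ consists of exactly one map $u^*$, the $A$-harmonic map in $K_\varphi$.*
4. *For bounded $u^0$ and $\lambda_k>0$, the proximal iterates $u^k=J_{\lambda_kF_A}(u^{k-1})$ satisfy*
$$\|d(u^k,u^*)\|\le\|d(u^0,u^*)\|\prod_{j=1}^k(1+c\lambda_j)^{-1}.$$
*In particular, they converge strongly if $\sum\lambda_k=\infty$.*

*Proof.* Part (1) follows from Lemma 3.1(1), (3) and (4).

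By Proposition 3.3 and (3.17), the maps named in (2) and (3) belong to the stated sets. Two elements $u,v$ of either set satisfy $F_A(u,v)+F_A(v,u)\ge0$, by (2.8) in the case of (2). They coincide by (1).

For (4), observe that $u^*$ solves $P(A,1/\lambda_k,u^*)$. Testing (3.16) with $f=d(u^k,u^*)$ gives $(1+c\lambda_k)\|f\|^2\le\|f\|\,\|d(u^{k-1},u^*)\|$. $\square$

In the remaining results, the boundary map may be unbounded.

**Theorem 3.2.** *Let $X$ be a Hadamard space. For every $\varphi\in W^{1,2}(\Omega,X)$, there is exactly one $A$-harmonic map $u$ with $d(u,\varphi)\in H_0^1(\Omega)$. It satisfies*
$$\mathcal E_A(u)\le\sigma^2\,\mathcal E_A(v)\qquad\text{for all } v\in W^{1,2}(\Omega,X)\text{ with } d(v,\varphi)\in H^1_0(\Omega). \tag{3.22}$$
*Moreover, there are $\gamma\in(0,1)$ and $C$, depending only on $n$ and $\beta/\alpha$, such that*
$$d(u(x),u(y))\le C\Big(\frac{|x-y|}r\Big)^\gamma\Big(r^{-n}\int_{B_{2r}}d^2(u,p)\Big)^{1/2} \tag{3.23}$$
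*whenever $B_{2r}\subset\Omega$, $x,y\in B_r$ and $p\in X$.*

*Proof.* Let $u,u'$ be $A$-harmonic with boundary maps $\varphi,\varphi'$. By (3.16), $d(u,u')$ lies below the scalar solution with boundary values $d(\varphi,\varphi')$. Hence
$$\|d(u,u')\|\le C(\Omega,\beta/\alpha)\,\|d(\varphi,\varphi')\|_{H^1}. \tag{3.24}$$
If $d(\varphi,\varphi')\in H_0^1$, that scalar solution is zero. This proves uniqueness.

For existence, fix $o\in X$ and let $\varphi_j$ be the projection of $\varphi$ onto the closed ball of radius $j$ about $o$. Then $\|d(\varphi_j,\varphi_l)\|_{H^1}\to0$ as $j,l\to\infty$, since $d(\varphi_j,\varphi)=(d(\varphi,o)-j)_+$. By (3.24), the $A$-harmonic maps $u_j\in K_{\varphi_j}$ converge in $L^2$ to a map $u$.

By (3.18), their energies are at most $\sigma^2\mathcal E_A(\varphi)$, so $u\in W^{1,2}(\Omega,X)$ and $d(u,\varphi)\in H_0^1$. The subsolutions $d(u_j,o)$ are locally uniformly bounded. Proposition 3.2(1), applied on relatively compact subsets, shows that $u$ is $A$-harmonic and that $\mathcal E_A(u)\le\sigma^2\mathcal E_A(\varphi)$. By uniqueness, we may replace $\varphi$ by $v$, which gives (3.22).

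For (3.23), we adapt the weak Harnack argument of the symmetric case [14, 20]. Consider concentric balls with $B_{8r}\Subset\Omega$, and let $\omega(t)$ be the essential circumradius of $u(B_t)$. Let $p_0$ be the circumcentre for $t=8r$, and put
$$h=\tfrac12\omega(8r)^2-\rho(u,p_0),\qquad\Delta=\omega(8r)^2-\omega(r)^2.$$
On $B_{8r}$ we have $h\ge0$ and $-\operatorname{div}(A\nabla h)\ge e_A(u)$. Also $\operatorname{ess\,inf}_{B_r}h\le\Delta$. With $s=1/n$, the weak Harnack inequality gives
$$\int_{B_{4r}}h^{1+s}\le Cr^n\Delta^{1+s}.$$

Let $\eta$ be a cutoff supported in $B_{4r}$, equal to $1$ on $B_{2r}$, with $|\nabla\eta|\le C/r$. Testing with $\eta^2(h+\delta)^{-s}$ gives
$$\int\eta^2(h+\delta)^{-1-s}|\nabla h|^2\le Cr^{-2}\int_{B_{4r}}(h+\delta)^{1-s}.$$
By Hölder's inequality and $\delta\to0$, we get $\int\eta\,|\nabla h|\le Cr^{n-1}\Delta$. Testing next with $\eta^2$ gives $\int_{B_{2r}}g_u^2\le Cr^{n-2}\Delta$.

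By (2.11), some $q\in X$ satisfies $\int_{B_{2r}}d^2(u,q)\le Cr^n\Delta$. Since $d(u,q)$ is a subsolution, local boundedness yields $\omega(r)^2\le C\Delta$. That is,
$$\omega(r)^2\le\frac C{C+1}\,\omega(8r)^2.$$
Iterating this, and applying local boundedness to $d(u,p)$, produces a representative of $u$ that satisfies (3.23). $\square$

**Theorem 3.3.** *Let $A_k$ $H$-converge to $A$. Let $X$ be any Hadamard space and let $\varphi\in W^{1,2}(\Omega,X)$. Let $u_k$ and $u$ be the $A_k$-harmonic and $A$-harmonic maps with boundary map $\varphi$. Then:*

1. *$u_k\to u$ in $L^2(\Omega,X)$ and locally uniformly.*
2. *$e_{A_k}(u_k)\to e_A(u)$ in distributions.*
3. *If $\varphi$ and $w$ are bounded, then $J_{\lambda F_{A_k}}(w)\to J_{\lambda F_A}(w)$ in $L^2(\Omega,X)$ for every $\lambda>0$.*

*Proof.* For bounded $\varphi$, Propositions 3.1 and 3.2 give both the $L^2$ convergence of $u_k$ and part (3). For general $\varphi$, use the truncations $\varphi_j$ above together with (3.24), whose constant does not depend on $k$.

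By (3.23), the convergence is locally uniform. The energies are bounded by (3.22), so Proposition 3.2(1), applied on relatively compact subsets, gives (2). $\square$

**Example 3.1.** Let $n=2$ and $h>0$. Let $b$ be $1$-periodic, equal to $h$ on $[0,\frac12)$ and to $-h$ on $[\frac12,1)$. Put
$$A_k(x)=\begin{pmatrix}1&b(kx_1)\\-b(kx_1)&1\end{pmatrix}.$$
The formula for laminates [23, 26] shows that $A_k$ $H$-converges to $A=\operatorname{diag}(1,1+h^2)$.

Every $\mathcal E_{A_k}$ is the ordinary Dirichlet energy. Nevertheless, for every Hadamard target, the $A_k$-harmonic maps with given boundary values converge to the minimizer of
$$\int_\Omega\big(|e_1|_u^2+(1+h^2)|e_2|_u^2\big).$$
So the limit cannot be found from the energies. A constant sequence of maps with $|e_2|_u\not\equiv0$ also shows that the inequality in Step 3 of Proposition 3.2 fails for general sequences.

**Remark 3.1.** If $A$ is symmetric, then $\sigma=1$, and (3.22) identifies $u$ with the energy minimizer of the variational theory. If $X$ is a Hadamard manifold, the chain rule and the Hessian comparison theorem show that every locally bounded $W^{1,2}$ weak solution of the harmonic map system with coefficients $A$ satisfies (1.4). It is therefore the map of Theorem 3.2.

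## Conclusion and remarks

The resolvent defined by tangent space products reaches a large class of problems that are not variational: Dirichlet problems for uniformly elliptic operators in divergence form, with bounded measurable coefficients and values in any Hadamard space. For these problems we have proved existence, uniqueness, interior Hölder continuity and stability under homogenization. For bounded data, we have also proved existence of the resolvent and strong convergence of the proximal algorithm.

The proofs use no convexity of $F_A(u,\cdot)$. The definition of $F_A$ involves a mollifier and an ultrafilter, but Theorem 3.1 shows that its equilibrium and its resolvents at bounded maps depend on neither. Hölder continuity cannot be improved to Lipschitz continuity, even for $X=\mathbb R$.
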